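\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.8cm]{geometry}

\newcommand{\bG}{\mathbf{G}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bug}{\underline{\mathbf{g}}}
\newcommand{\pf}{\noindent\underline{proof.} }

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{On the Laguerre series for the logarithmic potential of pencils
of Gaussian random matrices: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}

A pencil of matrices with jointly Gaussian entries, of arbitrary mean and
covariance, is studied at a point where its determinant is not almost surely
zero. A short proof is given of Barone's Laguerre series for its logarithmic
potential. The proof uses Cauchy's formula and Frullani's integral, and needs
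no density expansion, no conditioning and no distribution theory of quadratic
forms. The series converges whenever its free parameters $\tau_k$ lie in
explicit nonempty intervals. The accompanying error inequality for the gamma
approximation holds when the truncation errors are computed with $\tau_k$ equal
to the gamma scale parameters. Examples show that neither statement holds for
unrestricted $\tau_k$.

\medskip
\noindent{\it Key words:} logarithmic potentials, Gaussian pencils, Laguerre
series, Laplace transform

\section*{Introduction}

Let $\bG(z)=\bG_1-z\bG_0$, $z\in\mathbb{C}$, be a $p\times p$ pencil such that
the real and imaginary parts of all entries of $\bG_0$ and $\bG_1$ are jointly
Gaussian. Bold letters stand for random objects. The logarithmic potential of
the pencil is
$$u(z)=\frac1p\,E\log|\det\bG(z)|^2 .$$
When $\bG_0$ is almost surely invertible, $\frac1{4\pi}\Delta u$ is the
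condensed density \cite{ham} of the generalized eigenvalues, that is, their
expected normalized counting measure. For Hankel pencils built from a noisy sum
of complex exponentials, this density is used to locate the exponentials
\cite{bar}.

The main theorem of Barone \cite[Th.~2]{bar}, applied again in \cite{bar2},
expresses $u(z)$ through $p$ series, one for each diagonal entry $\bR_{kk}$ in
the $QR$ factorization of $\bG(z)$. The $k$-th series depends on the shape
$\alpha_k$ and the scale $\beta_k$ of a gamma law fitted to $|\bR_{kk}|^2$, and
on a free parameter $\tau_k$. The theorem also bounds the error made when each
$|\bR_{kk}|^2$ is replaced by its gamma approximation. The argument in
\cite{bar}, the only earlier one known to us, conditions on the first $k-1$
columns to obtain a Gaussian quadratic form. It expands the conditional density
in Laguerre functions following Tziritas \cite{tz}, transfers uniform
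convergence to the marginal density, and integrates against the logarithm.
Laguerre expansions for quadratic forms have a long history \cite{gur,kjb}. For
a single definite form one can also integrate term by term a gamma mixture with
nonnegative weights \cite{alm}, but this gives a different series.

Here no density is expanded. After a bilinear change of variable, the Laplace
transform of a Laguerre series is a power series times an elementary factor.
Cauchy's formula bounds its remainder, and Frullani's integral turns this into
a bound on the remainder for $E\log|\bR_{kk}|^2$. All that is needed from the
matrix is the finiteness of one moment.

The $QR$ reduction, the form of the series and the evaluation of its terms are
taken from \cite{bar}. The change of variable goes back to Tricomi and Widder
(see \cite{acw}), and Cauchy estimates were applied to series for quadratic
forms in \cite{kjb}. The use of Frullani's integral for expected logarithms is
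well known (see \cite{ms}). Our contribution is the observation that a small
negative moment makes the Cauchy remainder integrable in Frullani's formula.

Two points in \cite{bar} require a correction. First, its condition on the free
parameter must be supplemented by $\tau_k>\beta_k/2$; the two conditions can
always be met together. Second, the truncation errors in its error inequality
must be those of the normalized leading terms, which are the terms used in the
proof of \cite[Th.~2]{bar}. This amounts to computing them with
$\tau_k=\beta_k$. Read in this way, the inequality holds for every pencil
considered here. Read literally with $\tau_k\ne\beta_k$, it can fail and needs
an extra term. The change of method is also more than a shortcut, since the
uniform convergence asserted in \cite[Th.~1]{bar} can fail already for $p=1$.

Section 1 contains the moment bound and the Laguerre formulas. Section 2 proves
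the expansion for one positive random variable and deduces the main theorem.
Section 3, which is not part of the proof, gives the counterexamples.

\section{Preliminaries}

Fix $z$ and write $\bG=\bG(z)=[\bug_1,\dots,\bug_p]$. The covariance of the
entries may be singular, as it is for Hankel pencils. We assume throughout that
$\det\bG$ is not almost surely zero, since otherwise $u(z)=-\infty$. Let
$\bG=\bQ\bR$ with $\bQ$ unitary and $\bR$ upper triangular, and put
$\bY_k=|\bR_{kk}|^2$. Then
\begin{equation}
|\det\bG|^2=\prod_{k=1}^p\bY_k,\qquad \bY_k\le\|\bug_k\|^2 .
\label{qr}
\end{equation}
Let $\lambda_k$ be the largest eigenvalue of the covariance matrix of the real
vector $(\Re\bug_k,\Im\bug_k)$.

\begin{lemma}\label{mom}
Almost surely $\bY_k>0$. If $0<\delta<1/(2p)$, $\theta>0$ and
$2\lambda_k\theta<1$, then $E[\bY_k^{-\delta}e^{\theta\bY_k}]<\infty$.
\end{lemma}

\pf We first show that $E|\det\bG|^{-q}<\infty$ for $0<q<1/p$. The determinant
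is a nonzero polynomial of degree $d\le p$ in independent standard real
Gaussians $\bx_1,\dots,\bx_n$, and we may assume $d\ge1$. After a rotation of
these variables, its top homogeneous part does not vanish at $(1,0,\dots,0)$.
So $\det\bG=c\prod_{j=1}^d(\bx_1-\bw_j)$, where $c\ne0$ is constant and the
$\bw_j$ depend only on $\bx_2,\dots,\bx_n$. By the arithmetic--geometric mean
inequality, integrating first in $\bx_1$,
$$E|\det\bG|^{-q}\le\frac{|c|^{-q}}{d}\,E\sum_{j=1}^d|\bx_1-\Re\bw_j|^{-dq}
\le|c|^{-q}\Big(1+\int_{-1}^1|x|^{-dq}dx\Big)<\infty .$$
By (\ref{qr}), $\bY_k>0$ almost surely and
$\bY_k^{-\delta}\le|\det\bG|^{-2\delta}\prod_{j\ne k}\|\bug_j\|^{2\delta}$. The
last product has moments of all orders, so $E\bY_k^{-\delta}<\infty$ by
H\"older's inequality. Next, $\|\bug_k\|^2$ is a sum of squares of independent
real Gaussians with variances at most $\lambda_k$, so
$Ee^{\theta\bY_k}<\infty$. Finally
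$y^{-\delta}e^{\theta y}\le e^\theta y^{-\delta}+e^{\theta y}$ for $y>0$. $\Box$

\medskip
Let $\alpha,\beta,\tau>0$. In the notation of \cite{bar}, the Laguerre
polynomials are
$$L_m(x,\alpha)=\sum_{h=0}^mc_{hm}x^h,\qquad
c_{hm}=\frac{(-1)^h\,\Gamma(\alpha+m)}{h!\,(m-h)!\,\Gamma(\alpha+h)} .$$
Their generating function is \cite[(5.1.9)]{sz}
\begin{equation}
\sum_{m=0}^\infty L_m(x,\alpha)\zeta^m
=(1-\zeta)^{-\alpha}\exp\Big(x-\frac{x}{1-\zeta}\Big),\qquad|\zeta|<1 .
\label{gen}
\end{equation}
Let $g(y)=y^{\alpha-1}e^{-y/\beta}/(\beta^\alpha\Gamma(\alpha))$ be the gamma
density. The formal Laguerre expansion $g(y)\sum_mb_mL_m(y/\tau,\alpha)$ of the
law of a positive random variable $\bY$ has the coefficients
\begin{equation}
b_m=\frac1{c_{0m}}\Big(\frac\beta\tau\Big)^{\alpha}
E\big[e^{\bY/\beta-\bY/\tau}L_m(\bY/\tau,\alpha)\big].
\label{bm}
\end{equation}
Indeed $(\beta/\tau)^\alpha e^{y/\beta-y/\tau}g(y)$ is the gamma density of
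scale $\tau$, for which the $L_m(y/\tau,\alpha)$ are orthogonal with squared
norms $c_{0m}$ \cite[(5.1.1)]{sz}. We take (\ref{bm}) as a definition and make
no assumption on the convergence of the formal expansion.

\begin{lemma}\label{int}
Let $r(t)=1-\dfrac{\beta}{\tau(1+\beta t)}$ for $t\ge0$, and let
$\Psi=\Gamma'/\Gamma$. Then
\begin{align}
\int_0^\infty e^{-ty}g(y)L_m(y/\tau,\alpha)\,dy
&=c_{0m}(1+\beta t)^{-\alpha}r(t)^m,\label{lap}\\
J_m:=\int_0^\infty\log y\;g(y)L_m(y/\tau,\alpha)\,dy
&=\sum_{h=0}^mc_{hm}\frac{\Gamma(\alpha+h)}{\Gamma(\alpha)}
\Big(\frac\beta\tau\Big)^h[\log\beta+\Psi(\alpha+h)].\label{jm}
\end{align}
\end{lemma}

\pf For real $h>-\alpha$,
$$\int_0^\infty y^he^{-ty}g(y)\,dy
=\frac{\Gamma(\alpha+h)}{\Gamma(\alpha)}\,\beta^h(1+\beta t)^{-\alpha-h}.$$
Since $c_{hm}\Gamma(\alpha+h)/\Gamma(\alpha)=(-1)^h\binom mhc_{0m}$, the
binomial theorem gives (\ref{lap}). Differentiating the same integral in $h$,
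with $t=0$, gives (\ref{jm}). $\Box$

\section{Series expansion and closed form approximation of $u(z)$}

The convergence of the series is a fact about a single random variable, which
need not have a density.

\begin{theorem}\label{one}
Let $\alpha,\beta,\tau>0$, with $\theta:=\frac1\beta-\frac1{2\tau}>0$, and let
$0<\delta\le\min(1,\alpha/2)$. If $\bY>0$ and
$E[\bY^{-\delta}e^{\theta\bY}]<\infty$, then
$$E\log\bY-\sum_{m=0}^Nb_mJ_m=O(N^{-\delta/2})\qquad(N\to\infty).$$
\end{theorem}

\pf The letters $c,C$ denote positive constants independent of $\zeta,t,N$.

\smallskip
\noindent{\it Step 1: the generating function of the coefficients.} For
$|\zeta|<1$ put
$$F(\zeta)=E\Big[\Big(\frac{\beta}{\tau(1-\zeta)}\Big)^{\alpha}
\exp\Big(\frac{\bY}{\beta}-\frac{\bY}{\tau(1-\zeta)}\Big)\Big].$$
We have $\Re\frac1{1-\zeta}=\frac12+\frac{1-|\zeta|^2}{2|1-\zeta|^2}$, and
$e^{-x}\le x^{-\delta}$ for $x>0$. So the modulus of the quantity in square
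brackets is at most
$$\frac{C\,e^{\theta\bY}}{|1-\zeta|^{\alpha}}
\Big(\frac{|1-\zeta|^2}{(1-|\zeta|)\bY}\Big)^{\delta}
\le C\,\bY^{-\delta}e^{\theta\bY}(1-|\zeta|)^{\delta-\alpha},$$
where we used $2\delta\le\alpha$ and $|1-\zeta|\ge1-|\zeta|$. This bound is
integrable and locally uniform in $\zeta$. Hence $F$ is holomorphic, and its
Taylor coefficients can be computed under the expectation. By (\ref{gen}) and
(\ref{bm}),
\begin{equation}
F(\zeta)=\sum_{m=0}^\infty c_{0m}b_m\zeta^m,\qquad
|F(\zeta)|\le C(1-|\zeta|)^{\delta-\alpha}.
\label{F}
\end{equation}

\noindent{\it Step 2: the error in the Laplace transform.} Put
$$f_N(y)=g(y)\sum_{m=0}^Nb_mL_m(y/\tau,\alpha),\qquad
D_N(t)=Ee^{-t\bY}-\int_0^\infty e^{-ty}f_N(y)\,dy .$$
Because $\theta>0$, the point $r=r(t)$ lies in $[1-\beta/\tau,1)\subset(-1,1)$
for all $t\ge0$. The definition of $F$ gives
$F(r)=(1+\beta t)^\alpha Ee^{-t\bY}$. Let $d=(1-|r|)/2$. By (\ref{lap}) and
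Cauchy's formula,
\begin{equation}
(1+\beta t)^{\alpha}D_N(t)=\sum_{m>N}c_{0m}b_mr^m
=\frac1{2\pi i}\oint_{|\zeta|=1-d}\Big(\frac r\zeta\Big)^{N+1}
\frac{F(\zeta)}{\zeta-r}\,d\zeta .
\label{cauchy}
\end{equation}
For $0\le t\le1$ the point $r$ stays in a compact subset of the unit disc.
Hence $\varepsilon_N:=\max_{[0,1]}(|D_N|+|D_N'|)$ tends to zero geometrically.
For $t\ge1$ we have $c/t\le d\le C/t$. Since $r$ is real, on the contour
$\zeta=(1-d)e^{i\phi}$ we have
$$|r/\zeta|\le e^{-d},\qquad|F(\zeta)|\le Cd^{\delta-\alpha},\qquad
|\zeta-r|\ge\max(d,|\Im\zeta|)\ge c\,d^{\delta/2}|\sin\phi|^{1-\delta/2}.$$
As $|\sin\phi|^{\delta/2-1}$ is integrable, (\ref{cauchy}) yields
\begin{equation}
|D_N(t)|\le Ct^{-\alpha}e^{-Nd}d^{\delta/2-\alpha}
\le Ct^{-\delta/2}e^{-cN/t},\qquad t\ge1 .
\label{tail}
\end{equation}

\noindent{\it Step 3: the logarithm.} In Frullani's integral
\begin{equation}
\log y=\int_0^\infty\frac{e^{-t}-e^{-ty}}{t}\,dt,\qquad y>0,
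\label{fru}
\end{equation}
the integrand has constant sign in $t$, so its modulus integrates to
$|\log y|$. Both $E|\log\bY|$ and $\int_0^\infty|f_N(y)\log y|\,dy$ are finite.
Fubini's theorem therefore gives
$$E\log\bY-\sum_{m=0}^Nb_mJ_m=\int_0^\infty\frac{e^{-t}D_N(0)-D_N(t)}{t}\,dt .$$
On $(0,1]$ the integrand is at most $2\varepsilon_N$ in modulus, by the mean
value theorem. By (\ref{tail}), the modulus of the whole integral is at most
$$3\varepsilon_N+C\int_0^\infty t^{-1-\delta/2}e^{-cN/t}\,dt
=O(N^{-\delta/2}).\qquad\Box$$

\noindent\underline{Remark.} If $\tau=\beta$, then $b_0=1$, and (\ref{lap}) and
(\ref{fru}) give
\begin{equation}
J_m=-c_{0m}\int_0^\infty\frac{x^{m-1}\,dx}{(1+x)^{m+\alpha}}=-\frac1m,
\qquad m\ge1 .
\label{harm}
\end{equation}
The series then reduces to $\log\beta+\Psi(\alpha)-\sum_{m\ge1}b_m/m$.

\medskip
We return to the pencil. Let $\alpha_k,\beta_k>0$ satisfy
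$\alpha_k\beta_k=E\bY_k$. This includes the choice made in \cite{bar}, where
the variance is matched too. Call $\tau_k>0$ {\it admissible} if
\begin{equation}
\frac2{\beta_k}-\frac1{\lambda_k}<\frac1{\tau_k}<\frac2{\beta_k},
\label{adm}
\end{equation}
with $1/0=\infty$. The left inequality is the condition of
\cite[Lemma 2]{bar}. Admissible values always exist, and $\tau_k=\beta_k$ is
admissible when $\beta_k>\lambda_k$. Let $c^{(k)}_{hm},b^{(k)}_m,J^{(k)}_m$ be
the quantities of Section 1 for $\bY_k,\alpha_k,\beta_k,\tau_k$. As in
\cite{bar}, the truncation errors are
$$\eta^{(k)}_N=\Big|E\log\bY_k-\sum_{m=0}^Nb^{(k)}_mJ^{(k)}_m\Big| .$$
All these quantities, and the constants implied below, depend on $z$. The main
theorem is the following.

\begin{theorem}\label{main}
Suppose that $\det\bG(z)$ is not almost surely zero.

\noindent{\rm(i)} For all admissible $\tau_1,\dots,\tau_p$,
\begin{align*}
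u(z)&=\frac1p\sum_{k=1}^pE\log|\bR_{kk}(z)|^2
=\frac1p\sum_{k=1}^p\Big\{b^{(k)}_0[\log\beta_k+\Psi(\alpha_k)]\\
&\qquad+\sum_{m=1}^\infty b^{(k)}_m\sum_{h=0}^mc^{(k)}_{hm}
\frac{\Gamma(\alpha_k+h)}{\Gamma(\alpha_k)}
\Big(\frac{\beta_k}{\tau_k}\Big)^h[\log\beta_k+\Psi(\alpha_k+h)]\Big\},
\end{align*}
and $\eta^{(k)}_N=O(N^{-\delta/2})$ whenever $0<2\delta<\min(1/p,\alpha_k)$.

\noindent{\rm(ii)} Let
$\tilde u(z)=\frac1p\sum_{k=1}^p[\log\beta_k+\Psi(\alpha_k)]$. If the
$\eta^{(k)}_1$ are computed with $\tau_k=\beta_k$, admissible or not, then
\begin{equation}
|u(z)-\tilde u(z)|\le\frac1p\sum_{k=1}^p\eta^{(k)}_1 .
\label{err}
\end{equation}
For any other admissible $\tau_k$, (\ref{err}) holds once
$|(b^{(k)}_0-1)J^{(k)}_0+b^{(k)}_1J^{(k)}_1|$ is added to $\eta^{(k)}_1$.
\end{theorem}

\pf Condition (\ref{adm}) says that $\theta_k=\frac1{\beta_k}-\frac1{2\tau_k}$
satisfies $\theta_k>0$ and $2\lambda_k\theta_k<1$. By Lemma \ref{mom}, each
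$\log\bY_k$ is integrable and Theorem \ref{one} applies to $\bY_k$. Summing
over $k$ and using (\ref{qr}) and (\ref{jm}) proves (i).

For (ii), write $u-\tilde u=\frac1p\sum_k(E\log\bY_k-J^{(k)}_0)$. By the
triangle inequality,
$$|E\log\bY_k-J^{(k)}_0|\le\eta^{(k)}_1
+|(b^{(k)}_0-1)J^{(k)}_0+b^{(k)}_1J^{(k)}_1| .$$
If $\tau_k=\beta_k$, then $b^{(k)}_0=1$ and
$b^{(k)}_1=1-E\bY_k/(\alpha_k\beta_k)=0$, so the last term vanishes. $\Box$

\section{Examples}

The examples below justify the corrections mentioned in the Introduction. In
both, $p=1$ and $z=0$, the index $k$ is dropped, and $\alpha,\beta$ match the
mean and the variance of $\bY=|\bG|^2$.

\medskip
\noindent\underline{Example 1.} Let $\bG=s(2+\bw)$, where $s>0$ and $\bw$ has
density $\pi^{-1}e^{-|w|^2}$ on $\mathbb{C}$. Then
$$Ee^{-t\bY}=\frac1{1+s^2t}\exp\Big(-\frac{4s^2t}{1+s^2t}\Big),\qquad
\alpha=\frac{25}9,\qquad\beta=\frac{9s^2}5>\lambda=\frac{s^2}2 .$$
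Step 1 above did not use $\theta>0$, and it applies here for every
$\tau\le\beta$. Since $F(r(t))=(1+\beta t)^\alpha Ee^{-t\bY}$ for large $t$,
the function $F(r)$ grows like $(1-r)^{-16/9}$ as $r\uparrow1$. Its Taylor
coefficients $c_{0m}b_m$ are therefore unbounded.

{\it The condition $\tau>\beta/2$ cannot be dropped.} Fix the ratio
$\beta/\tau\ge2$. The $b_m$ do not depend on $s$, while (\ref{jm}) gives
$$J_m(s)=J_m(1)+c_{0m}(1-\beta/\tau)^m\log s^2 .$$
If $\sum b_mJ_m$ converged for two values of $s$, then
$c_{0m}b_m(1-\beta/\tau)^m$ would tend to zero, which is impossible. So the
series diverges for all $s$ with at most one exception, although the left
inequality in (\ref{adm}) holds.

{\it The convergence claims of \cite[Th.~1]{bar} fail.} The density of $\bY$
tends to $e^{-4}/s^2$ as $y\downarrow0$. Every $f_N(y)$ tends to $0$, because
$\alpha>1$. So the density expansion does not converge uniformly on
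$(0,\infty)$, whatever $\tau$ is. Nor does $\eta_N$ decay geometrically for the
admissible value $\tau=\beta$. Indeed (\ref{harm}) gives
$|b_m|\le m(\eta_m+\eta_{m-1})$, so geometric decay would force
$c_{0m}b_m\to0$.

\medskip
\noindent\underline{Example 2.} Here (\ref{err}), without the extra term, fails
for {\it every} $\tau$ allowed by \cite[Lemma 2]{bar}. Let
$\bG=s(1+i\sqrt v\,\bx)$, where $\bx$ is a standard real Gaussian,
$0<v\le1/10$, and $s>0$ is chosen so that $u=E\log\bY=0$. Then
$$\bY=s^2(1+v\bx^2),\qquad\alpha=\frac{(1+v)^2}{2v^2},\qquad
\beta=\frac{2s^2v^2}{1+v},\qquad\lambda=s^2v .$$
Taylor's formula and
$\log\alpha-\Psi(\alpha)=\frac1{2\alpha}+O(\alpha^{-2})$ give, as $v\to0$,
\begin{align*}
u-\tilde u&=E\log(1+v\bx^2)-\log(1+v)+[\log\alpha-\Psi(\alpha)]\\
&=\big(v-\tfrac32v^2+5v^3\big)-\big(v-\tfrac12v^2+\tfrac13v^3\big)
+\big(v^2-2v^3\big)+O(v^4)=\tfrac83v^3+O(v^4).
\end{align*}
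Put $\kappa=\beta/\tau$. The left inequality in (\ref{adm}) reads
$\kappa>2/(1+v)$, and so implies $\kappa\ge3/2$. Since
$\bY/\beta\ge\alpha/(1+v)$, for every $\kappa\ge3/2$ the weight in (\ref{bm})
satisfies
$$\kappa^\alpha e^{-(\kappa-1)\bY/\beta}
\le\exp\Big(\alpha\big[\log\kappa-\tfrac{10}{11}(\kappa-1)\big]\Big)
\le e^{-\alpha\kappa/40}.$$
The last inequality follows by checking $\kappa=3/2$ and comparing the
derivatives of the exponents. Thus
$|b_0|,|b_1|\le(1+\kappa)e^{-\alpha\kappa/40}$. Also $J_0=\tilde u=O(v^3)$ and
$J_1=\alpha(1-\kappa)J_0-\kappa=O(\kappa)$. Hence, uniformly in $\kappa\ge3/2$,
$$\eta_1=|b_0J_0+b_1J_1|=O(\kappa^2e^{-\alpha\kappa/40})
=O(e^{-\alpha/40})=o(v^3).$$
For small $v$ we conclude that $\eta_1<|u-\tilde u|$ for all these $\tau$.

The singular covariance is not the cause. Add to $\bG$ an independent centered
real Gaussian of small variance. The admissible $\kappa$ remain in $[3/2,2]$,
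and on that compact interval the strict inequality persists by continuity.

\end{document}
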